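# Maximizing a Generalized Rayleigh Quotient Plus a Quadratic Form over Subspaces: A Pairing Theorem for Diagonal Data and NP-Hardness in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a $k$-dimensional subspace that maximizes the sum of one prescribed Ritz value of a definite pencil $(B,W)$ and the trace of a quadratic form $D$. The case $k=1$ is known to be polynomially solvable. When $k$ is part of the input, we prove that the problem is strongly NP-hard for the smallest Ritz value. If $B$, $W$, and $D$ are diagonal, however, then for every $k$ some optimal subspace is spanned by vectors with disjoint supports of size at most two. An $\epsilon$-optimal subspace is then found by a number of bipartite matchings linear in $1/\epsilon$ and in the spread of the pencil's eigenvalues. These facts follow from our main result, a theorem of Schur–Horn type. It gives the convex hull of the diagonals of the rank-$k$ projectors on whose range a given diagonal form has at most $s$ negative eigenvalues. The proof rests on a new factorization: for symmetric $C$ and positive definite $K$, the polynomial $z^2I-zC-K$ has, at every $z$, the same spectrum as a product $(zI-M)(zI+N)$ with $M$ and $N$ positive definite. We also obtain, in every dimension, the bound that the Marcus–de Oliveira conjecture predicts for the first-order change in the argument of the determinant at a positive definite pair.

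**Key words.** fractional programming, Rayleigh quotient, Stiefel manifold, Schur–Horn theorem, bipartite matching, quadratic matrix polynomial

**AMS subject classifications.** 90C26, 90C32, 15A42, 15A23

## 1. Introduction.

The subject of this paper is the problem

$$
(\mathrm P_{k,r})\qquad
\begin{aligned}
\max\quad & f(X)=\mu_r(X)+\operatorname{tr}(X^TDX)\\
\text{s.t.}\quad & X\in \mathrm{St}(n,k):=\{X\in\mathbb R^{n\times k}:\ X^TX=I\}.
\end{aligned}
$$

Here $B,W,D$ are real symmetric, $W$ is positive definite, and $1\le r\le k\le n$. The *Ritz values* $\mu_1(X)\ge\dots\ge\mu_k(X)$ are the eigenvalues of the pencil $(X^TBX,X^TWX)$. In particular,

$$
\mu_k(X)=\min_{0\ne x\in\operatorname{range}X}\frac{x^TBx}{x^TWx}.
$$

In the language of discriminant analysis, $(\mathrm P_{k,k})$ balances the Fisher ratio guaranteed for every combination of $k$ features against a quadratic measure of those features.

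For $k=1$ this is Zhang's problem [24] of maximizing $x^TBx/x^TWx+x^TDx$ over unit vectors. Nguyen, Sheu, and Xia [18] reduced it to a univariate search, and X. H. Wang, L. F. Wang, and Xia [23] made that search globally convergent. L. F. Wang and Xia [22] proved polynomial solvability and approximated the optimal value in linear time. They also showed that for diagonal data some maximizer has at most two nonzero entries, which gives an $O(n^2)$ algorithm [22, Theorem 2.1].

Much less is known for subspaces. Ky Fan's principle [7] and its extensions to indefinite pencils [13, 15] optimize a trace under a single normalization. In $(\mathrm P_{k,r})$, prescribing a lower bound on $\mu_r$ adds a second matrix constraint to $X^TX=I$. Other quadratic problems on these manifolds are NP-hard, including the unbalanced Procrustes problem [20]. Semidefinite relaxation is exact when the linear term has a dominant spectral gap [21].

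We ask which parts of the theory for $k=1$ survive, and prove the following.

* Polynomial solvability does not survive, unless P = NP. Problem $(\mathrm P_{k,k})$ is strongly NP-hard even when $B$ and $W$ commute (Theorem 2.1).
* For diagonal data the structure survives for all $k$ and $r$. Some maximizer has columns with pairwise disjoint supports of size at most two, and the search for the best pair becomes a maximum weight matching (Theorem 5.1).
* More precisely, let $E$ be diagonal and suppose that $X^TEX$ has at most $s$ negative eigenvalues. Then the diagonal of $XX^T$ is a convex combination of the diagonals given by such paired frames obeying the same constraint (Theorem 3.1). With $E=0$ this is Ky Fan's principle.

The argument of [22] for diagonal data substitutes $z_i=x_i^2$ and passes to a vertex of a linear program. For $k\ge2$ the constraints contain products of different columns, and that substitution is unavailable. We use instead a factorization theorem for quadratic matrix polynomials, proved by a differential equation (Theorem 4.1). It also yields a first-order case of the determinantal conjecture of Marcus [16] and de Oliveira [19] (Corollary 6.1).

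Vectors supported on disjoint pairs of eigenvectors have appeared before. They are extremal in the inequality of Bloomfield and Watson [3] and Knott [12]. Choi, Kribs, and Życzkowski [4] use them to construct subspaces on which a Hermitian matrix compresses to a scalar. In those results a single spectrum determines the pairing. We show that such frames are optimal for *every* diagonal objective, with a pairing that depends on the objective. To our knowledge, Theorems 3.1 and 4.1 and Corollary 6.1 are new.

The results have three limits. Our algorithm solves its subproblems exactly, but their number is linear in $1/\epsilon$. If $\mu_r$ is replaced by the sum of all $k$ Ritz values, we prove NP-hardness but leave the diagonal case open. We do not prove the Marcus–de Oliveira conjecture itself.

Section 2 contains the hardness results. Section 3 gives a univariate reformulation and states the main theorem. Section 4 proves the factorization. Section 5 proves the main theorem and analyzes the algorithm. Section 6 gives the determinantal application and two examples.

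We write $u_1,\dots,u_n$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the conjugate transpose of $A$ is $A^*$, and $\operatorname{Diag}$ forms a diagonal or block diagonal matrix. The number of negative eigenvalues of a symmetric matrix $T$ is $\nu(T)$. For $X\in\mathrm{St}(n,k)$, the vector $\ell(X)\in\mathbb R^n$ is the diagonal of $XX^T$. The optimal value of a problem is $v(\cdot)$. We use Birkhoff's theorem [2]: every doubly stochastic matrix is a convex combination of permutation matrices.

## 2. Computational complexity.

Deciding whether an unweighted graph has a cut with at least $c$ edges is NP-complete [9]. Both reductions below use the standard device of encoding cuts by diagonal matrices; see, for example, [21].

**Theorem 2.1.** *Problem $(\mathrm P_{k,k})$ is strongly NP-hard, even if $n=2k$ and $BW=WB$. More precisely, it is NP-hard to approximate its value within an inverse polynomial in $n$, even when all entries are ratios of polynomially bounded integers.*

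*Proof.* Take a graph on $k\ge2$ vertices with Laplacian $L$ and maximum cut size $c^*$, and an integer $1\le c\le k^2$. Recall that $0\preceq L\preceq kI$. Put

$$
\Lambda=\operatorname{Diag}(1,\dots,k),\qquad S=I+\mathbf 1\mathbf 1^T,\qquad \kappa=9k^4(k+2)^2,
$$

and define, for $R\in\mathbb R^{k\times k}$,

$$
Q(R)=\operatorname{tr}(LR^TS^2R)+\kappa\operatorname{tr}(\Lambda^2R\Lambda^2R^T).
$$

With $q(c)=\operatorname{tr}L+\kappa\operatorname{tr}\Lambda^4+4(k+2)c$, we claim that

$$
q(c^*)\le\max_{\|R\|\le1}Q(R)\le q(c^*)+\tfrac14. \tag{2.1}
$$

Since $Q$ is convex, the maximum is attained at an orthogonal $R$. For such $R$, the identity $S^2=I+(k+2)\mathbf 1\mathbf 1^T$ gives

$$
Q(R)=q(0)+(k+2)y^TLy-\frac\kappa2\sum_{i,j}(i^2-j^2)^2R_{ij}^2,\qquad y=R^T\mathbf 1.
$$

A diagonal sign matrix representing a maximum cut gives the lower bound.

For the upper bound, let $\tau^2=\sum_{i\ne j}R_{ij}^2$, and choose signs $\xi_i$ with $\xi_iR_{ii}\ge0$. Then $\|R-\operatorname{Diag}(\xi)\|_F^2\le2\tau^2$, so $\|y-\xi\|\le\sqrt{2k}\,\tau$. Hence

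$$
y^TLy-\xi^TL\xi=(y-\xi)^TL(y+\xi)\le3k^2\tau .
$$

It follows that $Q(R)\le q(c^*)+3k^2(k+2)\tau-\kappa\tau^2\le q(c^*)+\frac14$, proving (2.1).

Now set $\rho=q(c)-2$, $\gamma=k^2+\kappa k^3$, $D_1=\Lambda^{-1}L\Lambda^{-1}$, and $D_2=\kappa S^{-1}\Lambda^2S^{-1}$. The instance is

$$
B=\operatorname{Diag}(0,-\rho S^{-2}),\quad W=\operatorname{Diag}(\Lambda^2,\gamma^{-1}S^{-2}),\quad D=\operatorname{Diag}(-D_1,D_2).
$$

Its entries have the stated size because $S^{-1}=I-\mathbf 1\mathbf 1^T/(k+1)$. Also $BW=WB$, $D_1,D_2\succeq0$, and $\operatorname{tr}D_1+\operatorname{tr}D_2\le\gamma$.

The ranges of the matrices $\binom I\Gamma$ with $\Gamma=SR\Lambda$ are dense among the $k$-dimensional subspaces. For such a subspace, with $t=\|R\|^2$, we have $\mu_k=-\rho t/(1+t/\gamma)$. Therefore

$$
f+\operatorname{tr}D_1=h-\frac{\rho t}{1+t/\gamma},
$$

where

$$
h=\operatorname{tr}\big(D_1\Gamma^T\Gamma(I+\Gamma^T\Gamma)^{-1}\big)+\operatorname{tr}\big(D_2\Gamma\Gamma^T(I+\Gamma\Gamma^T)^{-1}\big).
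$$

Since $Q(R)=\operatorname{tr}(D_1\Gamma^T\Gamma)+\operatorname{tr}(D_2\Gamma\Gamma^T)$,

$$
\frac{Q(R)}{1+\|\Gamma\|^2}\le h\le\min\{Q(R),\gamma\}. \tag{2.2}
$$

If $c^*<c$, then (2.1) and (2.2) give $h\le(\rho-2)t$ and $h\le\gamma$. Thus $h(1+t/\gamma)\le\rho t$, and by continuity $v(\mathrm P_{k,k})\le-\operatorname{tr}D_1$.

If $c^*\ge c$, let $R$ be $\sqrt t$ times the sign matrix of a maximum cut. Then $Q(R)\ge(\rho+2)t$ and $\|\Gamma\|^2\le\beta t$, where $\beta=k^2(k+1)^2$. So

$$
f+\operatorname{tr}D_1\ge(\rho+2)t(1-\beta t)-\rho t .
$$

At $t=1/((\rho+2)\beta)$ the right side equals $t$, which is at least an inverse polynomial in $n$. ∎

Using the sum of all Ritz values does not remove the difficulty.

**Proposition 2.1.** *Maximizing $\operatorname{tr}[(X^TWX)^{-1}X^TBX]+\operatorname{tr}(X^TDX)$ over $\mathrm{St}(2k,k)$ is strongly NP-hard.*

*Proof.* Add $k$ isolated vertices to the graph, so that a maximum cut can be taken to be a bisection. Let $H$ be the resulting adjacency matrix, of order $n=2k$. Put $\Lambda=8n^2\operatorname{Diag}(1,\dots,n)$, $\beta=9n^3$, $\delta=1/(8n\beta^3)$, and

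$$
B=H+\Lambda,\quad E=H-\Lambda,\quad W=I+\delta E,\quad D=-B+\tfrac\delta2(BE+EB).
$$

Write $P=XX^T$. As $\|B\|,\|E\|\le\beta$, expanding the inverse shows that the objective differs by at most $n\delta^2\beta^3=\delta/8$ from $\delta\phi(P)$, where

$$
\phi(P)=\operatorname{tr}(PB(I-P)E)=\|(I-P)HP\|_F^2-\|(I-P)\Lambda P\|_F^2 .
$$

At a coordinate projector, $\phi$ is the size of the corresponding cut.

In general, let $P_0$ be the coordinate projector on the $k$ largest entries of $\ell=\ell(X)$, and let $\tau=\|P-P_0\|_F$. The entries of $\ell$ lie in $[0,1]$ and sum to $k$, so $\operatorname{tr}(PP_0)\ge\|\ell\|^2$. Consequently $\tau^2\le2(k-\|\ell\|^2)=2\sum_{i\ne j}P_{ij}^2$, and

$$
\|(I-P)\Lambda P\|_F^2=\tfrac12\sum_{i,j}(\Lambda_{ii}-\Lambda_{jj})^2P_{ij}^2\ge16n^4\tau^2 .
$$

Since $\|H\|_F\le n$, the first term of $\phi$ changes by at most $4n^2\tau$ between $P_0$ and $P$. Hence $\phi(P)\le c^*+\frac14$. The optimal value divided by $\delta$ lies in $[c^*-\frac18,c^*+\frac38]$ and so determines $c^*$. ∎

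## 3. A univariate reformulation.

By Sylvester's law of inertia,

$$
\mu_r(X)\ge\mu\iff\nu\big(X^T(B-\mu W)X\big)\le k-r. \tag{3.1}
$$

Let $\underline\mu$ and $\overline\mu$ be the extreme eigenvalues of the pencil $(B,W)$. All Ritz values lie between them. As in [18, 23] for $k=1$, (3.1) gives

$$
v(\mathrm P_{k,r})=\max_{\mu\in[\underline\mu,\overline\mu]}\ \mu+g(\mu),
$$

where

$$
g(\mu)=\max\big\{\operatorname{tr}(X^TDX):\ X\in\mathrm{St}(n,k),\ \nu(X^T(B-\mu W)X)\le k-r\big\} \tag{3.2}
$$

and an infeasible problem has value $-\infty$.

If $D=\operatorname{Diag}(d)$, the objective in (3.2) is $d^T\ell(X)$. For diagonal data we therefore need the convex hull of the feasible vectors $\ell(X)$.

Let $E=\operatorname{Diag}(e)$ with $e\in\mathbb R^n$. Whenever $e_i>0>e_j$, define

$$
x_{ij}=\frac{\sqrt{-e_j}\,u_i+\sqrt{e_i}\,u_j}{\sqrt{e_i-e_j}} .
$$

This is a unit vector with $x_{ij}^TEx_{ij}=0$. A *paired frame* is a matrix whose columns have pairwise disjoint supports, each column being a coordinate vector or some $x_{ij}$. Let $\mathcal F(e,k,s)$ be the finite set of paired frames with $k$ columns, at most $s$ of which are coordinate vectors $u_j$ with $e_j<0$.

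**Theorem 3.1 (pairing theorem).** *For all $e\in\mathbb R^n$, $1\le k\le n$, and $0\le s\le k$,*

$$
\operatorname{conv}\{\ell(X):X\in\mathrm{St}(n,k),\ \nu(X^TEX)\le s\}=\operatorname{conv}\{\ell(X):X\in\mathcal F(e,k,s)\}. \tag{3.3}
$$

*The equality remains true if $X^TEX=0$ is imposed on both sides.*

For a paired frame, $X^TX=I$ and $X^TEX$ is diagonal. So the right side of (3.3) is contained in the left. The next two sections prove the reverse inclusion.

## 4. A factorization with positive definite factors.

In this section and in subsection 5.1, the matrices may be real or complex.

Let $C$ be Hermitian and $K\succ0$. The polynomial $z^2I-zC-K$ has a classical factorization into linear factors that carry its positive and its negative eigenvalues [14]. These factors are in general not Hermitian. We show that Hermitian factors exist if the product is only required to have the right spectrum at every $z$.

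The proof uses the invariance of the spectrum under an exchange of two factors, which also underlies the integrable maps of Moser and Veselov [17]. Each order of the factors gives a vector field that translates the characteristic polynomial. Neither field preserves symmetry in general, but their average does.

**Theorem 4.1.** *Let $C$ and $K$ be Hermitian of order $m$, with $K\succ0$. There are positive definite $M$ and $N$, real if $C$ and $K$ are real, such that $M-N=C$ and*

$$
\det(yI-xC-K)=\det(yI-xC-MN)\qquad\text{for all }x,y. \tag{4.1}
$$

*Proof.* For arbitrary square matrices $M,N$, define

$$
p(M,N;x,y)=\det\big(yI-x(M-N)-MN\big)=\det\big((y-x^2)I-(M-xI)(N+xI)\big).
$$

Exchanging the factors $M-xI$ and $N+xI$ does not change the characteristic polynomial of their product. Hence, again for arbitrary $M,N$,

$$
p(M,N;x,y)=\det\big(yI-x(M-N)-NM\big). \tag{4.2}
$$

*Step 1: a flow that translates $p$.* For $M,N\succ0$, the Sylvester equation

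$$
MZ+ZN=I
$$

has a unique solution $Z$, which depends smoothly on $(M,N)$.

In the direction $(Z,Z)$, the difference $M-N$ is constant and $MN$ has derivative $ZN+MZ=I$. So $p$ has directional derivative $-\partial p/\partial y$.

In the direction $(Z^*,Z^*)$, the difference is again constant and $NM$ has derivative $Z^*M+NZ^*=I$. By (4.2), $p$ again has directional derivative $-\partial p/\partial y$.

The same therefore holds for the average of these directions. Consider

$$
\dot M=\dot N=\tfrac12(Z+Z^*), \tag{4.3}
$$

a smooth differential equation on the set of pairs of positive definite matrices. Along every solution,

$$
M(t)-N(t)\quad\text{and}\quad p(M(t),N(t);x,y+t)\quad\text{do not depend on }t. \tag{4.4}
$$

*Step 2: an approximate factorization at a large time.* For large $\tau$, put

$$
R=\big(\tau I+K+\tfrac14C^2\big)^{1/2},\qquad M(\tau)=R+\tfrac12C,\qquad N(\tau)=R-\tfrac12C .
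$$

These matrices are positive definite, $M(\tau)-N(\tau)=C$, and

$$
M(\tau)N(\tau)=\tau I+K+\Delta_\tau,\qquad\Delta_\tau=\tfrac12(CR-RC).
$$

The matrix $\Delta_\tau$ is skew-Hermitian, and

$$
\|\Delta_\tau\|\le\|C\|\,\|R-\sqrt\tau I\|\le\frac{\|C\|\,\|K+C^2/4\|}{2\sqrt\tau}. \tag{4.5}
$$

Solve (4.3) backward from time $\tau$. By (4.4), as long as the solution exists,

$$
p(M(t),N(t);x,y)=\det\big((y-t)I-xC-K-\Delta_\tau\big). \tag{4.6}
$$

*Step 3: the solution reaches time zero.* Setting $y=x^2$ in (4.6) gives

$$
\det(xI-M(t))\det(xI+N(t))=\det\big((x^2-t)I-xC-K-\Delta_\tau\big).
$$

Let $0\le t\le\tau$, and let $x$ be an eigenvalue of $M(t)$ or of $-N(t)$. Then $x$ is real, and the matrix on the right has a unit null vector $w$. Since $w^*\Delta_\tau w$ has zero real part,

$$
x(x-w^*Cw)=w^*Kw+t .
$$

With $\beta_t=\|C\|+\sqrt{\|K\|+t}$, this implies

$$
\frac{\lambda_{\min}(K)}{2\beta_t}\le|x|\le\beta_t . \tag{4.7}
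$$

Thus $M(t)$ and $N(t)$ stay in a compact subset of the positive definite cone, and the solution extends to $t=0$.

At $t=0$ the bounds (4.7) do not depend on $\tau$. Along some sequence $\tau\to\infty$, the pairs $(M(0),N(0))$ therefore converge to a positive definite pair $(M,N)$ with $M-N=C$. By (4.5) and (4.6), this pair satisfies (4.1). For real data the whole construction is real. ∎

## 5. The pairing theorem and a matching algorithm.

### 5.1. Neutral subspaces of half the dimension.

The essential case of Theorem 3.1 is $n=2k$ and $X^TEX=0$.

**Lemma 5.1.** *Let $E=\operatorname{Diag}(a_1,\dots,a_m,-b_1,\dots,-b_m)$ with all $a_i,b_j>0$. Let $P$ be an orthogonal projector of rank $m$ with $PEP=0$. Then there is a doubly stochastic matrix $(\pi_{ij})$ such that*

$$
P_{ii}=\sum_j\pi_{ij}\frac{b_j}{a_i+b_j},\qquad P_{m+j,m+j}=\sum_i\pi_{ij}\frac{a_i}{a_i+b_j}. \tag{5.1}
$$

*Proof.* Assume first that the diagonal entries $e_1,\dots,e_{2m}$ of $E$ are distinct. Choose a unitary matrix $[X\ Y]$ with $P=XX^*$. Then

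$$
[X\ Y]^*E\,[X\ Y]=\begin{pmatrix}0&G^*\\G&C\end{pmatrix}.
$$

Since $E$ is nonsingular, so is $G$, and $K=GG^*\succ0$. Put $L(z)=z^2I-zC-K$. Taking Schur complements gives

$$
\det(zI-E)=\det L(z),\qquad Y^*(zI-E)^{-1}Y=zL(z)^{-1}. \tag{5.2}
$$

Let $M,N$ be given by Theorem 4.1, and note that $z^2I-zC-MN=(zI-M)(zI+N)$. Evaluating (4.1) at $(x,y)=(z,z^2)$ yields

$$
\det(zI-E)=\det(zI-M)\det(zI+N).
$$

As $M,N\succ0$, the eigenvalues of $M$ are the $a_i$ and those of $N$ are the $b_j$. Let $(\varphi_i)$ and $(\psi_j)$ be corresponding orthonormal eigenbases. Then $\pi_{ij}=|\varphi_i^*\psi_j|^2$ is doubly stochastic.

The logarithmic derivative of (4.1) with respect to $y$, at $(z,z^2)$, gives

$$
\operatorname{tr}L(z)^{-1}=\operatorname{tr}\big[(zI+N)^{-1}(zI-M)^{-1}\big]=\sum_{i,j}\frac{\pi_{ij}}{(z-a_i)(z+b_j)} .
$$

Taking the trace in (5.2) and using $YY^*=I-P$, we obtain

$$
\sum_{l=1}^{2m}\frac{1-P_{ll}}{z-e_l}=\sum_{i,j}\frac{\pi_{ij}\,z}{(z-a_i)(z+b_j)} .
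$$

Comparing residues at $a_i$ and at $-b_j$ proves (5.1).

If entries of $E$ coincide, approximate $E$ by diagonal matrices $E'$ with distinct entries of the same signs. The form $E'$ vanishes on the range of $(EE'^{-1})^{1/2}P$, and the projector onto this range tends to $P$. The result follows by compactness of the set of doubly stochastic matrices. ∎

### 5.2. The general case.

We reduce to Lemma 5.1 by adding coordinates on which $E$ is very small or very large. The construction is a variant of the unitary dilation of a contraction [10].

*Proof of Theorem 3.1.* Let $X\in\mathrm{St}(n,k)$ and $T=X^TEX$, with $\nu(T)\le s$.

We may assume that $e$ has no zero entry. Indeed, replacing the zero entries by $\delta>0$ does not increase $\nu(T)$. As $\delta\to0$, each of the finitely many frames for the perturbed vector tends to a member of $\mathcal F(e,k,s)$.

*Case $s=0$.* Write $E=\operatorname{Diag}(E_+,-E_-)$, where $E_+,E_-\succ0$ have orders $p$ and $q$, and split $X$ accordingly. Then $T\succeq0$ and

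$$
X_+^TE_+X_+=X_-^TE_-X_-+T. \tag{5.3}
$$

If $X_+w=0$, then (5.3) gives $X_-w=0$ and hence $w=0$. So both sides of (5.3) are positive definite, and $k\le p$.

By choosing orthonormal bases of orthogonal complements for the inner products $E_+$ and $\operatorname{Diag}(E_-,I_k)$, we find $F\in\mathbb R^{p\times(p-k)}$, $H_1\in\mathbb R^{q\times q}$, and $H_2\in\mathbb R^{k\times q}$ with

$$
\begin{aligned}
&F^TE_+X_+=0, && F^TE_+F=I,\\
&H_1^TE_-X_-+H_2^TT^{1/2}=0, && H_1^TE_-H_1+H_2^TH_2=I.
\end{aligned} \tag{5.4}
$$

For $\delta>0$, omitting any empty blocks, define

$$
E_\delta=\operatorname{Diag}\big(E_+,\ \delta^2I_q,\ -E_-,\ -\delta^{-2}I_k,\ -\delta^2I_{p-k}\big),
$$

$$
Z_\delta=\begin{pmatrix}
X_+&\delta F&0\\
0&0&I_q\\
X_-&0&\delta H_1\\
\delta T^{1/2}&0&\delta^2H_2\\
0&I_{p-k}&0
\end{pmatrix}\in\mathbb R^{2n\times n}.
$$

Call the five groups of coordinates $J_1,\dots,J_5$. The original coordinates are $J_1\cup J_3$. The matrix $E_\delta$ has $n$ positive and $n$ negative entries, and (5.3) and (5.4) give $Z_\delta^TE_\delta Z_\delta=0$.

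The limit $Z_0$ has orthonormal columns. So for small $\delta$ the projector onto the range of $Z_\delta$ has rank $n$, and its diagonal on $J_1\cup J_3$ tends to $\ell(X)$.

Apply Lemma 5.1 to this projector and decompose $(\pi_{ij})$ by Birkhoff's theorem. Let $\delta\to0$ along a sequence for which the coefficients converge. This expresses $\ell(X)$ as a convex combination of vectors $\ell^\sigma$, indexed by the bijections $\sigma:J_1\cup J_2\to J_3\cup J_4\cup J_5$. Taking limits in (5.1), their entries are as follows.

* If $i\in J_1$ and $\sigma(i)=j\in J_3$, then $\ell^\sigma_i=-e_j/(e_i-e_j)$ and $\ell^\sigma_j=e_i/(e_i-e_j)$.
* If $i\in J_1$ and $\sigma(i)\in J_4$, then $\ell^\sigma_i=1$.
* All other entries on $J_1\cup J_3$ are zero.

Thus $\ell^\sigma$ comes from a frame in $\mathcal F(e,k_\sigma,0)$, where $k_\sigma$ counts the $i\in J_1$ with $\sigma(i)\notin J_5$. Since $|J_5|=p-k$, we have $k_\sigma\ge k$. The entries of $\ell^\sigma$ sum to $k_\sigma$, while those of $\ell(X)$ sum to $k$. So $k_\sigma=k$ whenever $\sigma$ has a positive coefficient. This proves (3.3) for $s=0$.

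*Case $s>0$.* Choose $U\in\mathbb R^{s\times k}$ with $T+U^TU\succeq0$. Append $s$ entries equal to $\delta^{-2}$ to $e$. The enlarged form is nonnegative on the range of $\binom X{\delta U}$, and the diagonal of the projector onto this range tends to $(\ell(X),0)$.

Apply the first case and again pass to convergent coefficients. A frame that contains a new coordinate vector as a column has limiting coefficient zero. In every other frame, a column $x_{ij}$ with $i$ new tends to $u_j$, and there are at most $s$ such columns. The limiting frames therefore lie in $\mathcal F(e,k,s)$, which proves (3.3).

Finally, suppose that $X^TEX=0$, and use the decomposition for $s=0$. Each frame $Y$ in it has $Y^TEY\succeq0$. The traces $e^T\ell(Y)$ average to $e^T\ell(X)=0$. Hence $Y^TEY=0$ for every frame with a positive coefficient. ∎

### 5.3. The algorithm and its complexity.

Let $D=\operatorname{Diag}(d)$, and form the following bipartite graph. The left vertices are the indices with $e_i\ge0$ and $s$ dummy vertices. The right vertices are the indices with $e_j<0$ and $k$ dummy vertices. The edges are these:

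| Edge | Column | Weight |
|---|---|---|
| $i$ to $j$, where $e_i>0>e_j$ | $x_{ij}$ | $(e_id_j-e_jd_i)/(e_i-e_j)$ |
| $i$ to a right dummy | $u_i$ | $d_i$ |
| a left dummy to $j$ | $u_j$ | $d_j$ |

A matching with $k$ edges gives a frame $X\in\mathcal F(e,k,s)$, and its weight is $\operatorname{tr}(X^TDX)$. Every frame arises in this way. A maximum weight matching with $k$ edges is found in $O(n^3)$ arithmetic operations by successive shortest paths [1]. Theorem 3.1 now gives the following.

**Corollary 5.1.** *For diagonal $D$ and $E$, the problem*

$$
\max\{\operatorname{tr}(X^TDX):\ X\in\mathrm{St}(n,k),\ \nu(X^TEX)\le s\}
$$

*can be solved exactly, or shown to be infeasible, in $O(n^3)$ arithmetic operations and $O(k)$ square roots. The same holds with the constraint $X^TEX=0$.*

For the last statement, take $s=0$ and delete the edges from indices with $e_i>0$ to dummy vertices. With $E=W-\alpha I$ and objective matrix $B/\alpha+D$, this solves, for diagonal data, the subspace version of the subproblem $\mathcal G(\alpha)$ of [22].

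**Matching algorithm.**

1. Input diagonal $B,W,D$, the integers $k,r$, and $\epsilon>0$. Set $\underline\mu=\min_iB_{ii}/W_{ii}$ and $\overline\mu=\max_iB_{ii}/W_{ii}$.
2. For each $\mu=\underline\mu,\underline\mu+\epsilon,\underline\mu+2\epsilon,\dots$ not exceeding $\overline\mu$, solve the matching problem with $E=B-\mu W$ and $s=k-r$. This gives $g(\mu)$ and, if feasible, a frame $X_\mu$.
3. Output a frame $X_\mu$ for which $\mu+g(\mu)$ is largest.

**Theorem 5.1.** *Let $B,W,D$ be diagonal, with $W\succ0$. Then $(\mathrm P_{k,r})$ has a maximizer whose columns have pairwise disjoint supports of size at most two. The matching algorithm returns a feasible $X$ with $f(X)\ge v(\mathrm P_{k,r})-\epsilon$ in*

$$
O\Big(n^3\Big(1+\frac{\overline\mu-\underline\mu}{\epsilon}\Big)\Big)
$$

*operations.*

*Proof.* Let $\widehat X$ be optimal and $\widehat\mu=\mu_r(\widehat X)$. For every $\mu\le\widehat\mu$, the matrix $\widehat X$ is feasible in (3.2). By Corollary 5.1 and (3.1), an optimal paired frame $X_\mu$ for (3.2) satisfies

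$$
f(X_\mu)\ge\mu+g(\mu)\ge\mu+\operatorname{tr}(\widehat X^TD\widehat X)=v(\mathrm P_{k,r})-(\widehat\mu-\mu).
$$

Taking $\mu=\widehat\mu$ proves the first claim. Some grid point lies in $(\widehat\mu-\epsilon,\widehat\mu]$, which proves the second. ∎

The grid estimate is the monotonicity bound used for $k=1$ in [23]. If $B,W,D$ commute pairwise, Theorem 5.1 applies in a common orthonormal eigenbasis. By Theorem 2.1, whose instances have polynomially bounded $\overline\mu-\underline\mu$, commutativity of $B$ and $W$ alone gives no comparable algorithm unless P = NP.

## 6. An application and two examples.

Consider two normal matrices of order $m$ with eigenvalues $\alpha_i$ and $\beta_j$. The Marcus–de Oliveira conjecture [16, 19] states that the determinant of their sum lies in the convex hull of the products $\prod_i(\alpha_i+\beta_{\sigma(i)})$ over permutations $\sigma$. Fiedler [8] proved it for Hermitian matrices, and Drury [5] proved the bound it predicts for the modulus. A natural stronger statement about the minors of unitary matrices is false [6].

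**Corollary 6.1.** *Let $A,A'$ be commuting Hermitian matrices of order $m$ with joint eigenvalues $(a_i,a_i')$. Let $H,H'$ be another such pair, with joint eigenvalues $(h_j,h_j')$. If $A\succ0$ and $H\succ0$, then*

$$
\min_\sigma\sum_i\frac{a_i'+h'_{\sigma(i)}}{a_i+h_{\sigma(i)}}\ \le\ \operatorname{tr}\big[(A+H)^{-1}(A'+H')\big]\ \le\ \max_\sigma\sum_i\frac{a_i'+h'_{\sigma(i)}}{a_i+h_{\sigma(i)}}. \tag{6.1}
$$

*Proof.* Let the unitary matrices $U$ and $V$ diagonalize the two pairs. Put

$$
Z=\begin{pmatrix}\operatorname{Diag}(a)^{1/2}U^*\\ \operatorname{Diag}(h)^{1/2}V^*\end{pmatrix},\quad
E=\operatorname{Diag}\Big(\frac1a,-\frac1h\Big),\quad
D=\operatorname{Diag}\Big(\frac{a'}a,\frac{h'}h\Big),
$$

with entrywise quotients. Then $Z^*EZ=0$, $Z^*Z=A+H$, and $Z^*DZ=A'+H'$. Lemma 5.1, applied to $P=Z(Z^*Z)^{-1}Z^*$, gives

$$
\operatorname{tr}\big[(A+H)^{-1}(A'+H')\big]=\operatorname{tr}(DP)=\sum_{i,j}\pi_{ij}\frac{a_i'+h_j'}{a_i+h_j}.
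$$

Birkhoff's theorem completes the proof. ∎

To see the connection, apply the conjecture to the normal matrices $A+\mathrm itA'$ and $H+\mathrm itH'$ for small $t>0$. It places the argument of the determinant of their sum between the smallest and largest arguments of the permutation products. Dividing by $t$ and letting $t\to0$ gives exactly (6.1).

The final use of Birkhoff's theorem follows Hoffman and Wielandt [11], but their matrix of squared eigenvector overlaps would not work here. For $A=\operatorname{Diag}(1,3)$ and $H=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, all squared overlaps are $1/2$, whereas $[(A+H)^{-1}]_{11}=5/14$ forces $\pi_{11}=3/7$.

**Example 6.1.** Let $k=2$, $E=\operatorname{Diag}(3,1,-1,-3)$, and $D=\operatorname{Diag}(0,0,4,5)$, with the constraint $X^TEX\succeq0$. The edges $13$, $14$, $23$, $24$ have weights $3$, $5/2$, $2$, $5/4$. The optimal value is therefore $9/2$, attained at $[x_{14}\ x_{23}]$.

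Two simpler approaches fail. Choosing the best single vector $x_{13}$ first forces the second column to be orthogonal to both $x_{13}$ and $Ex_{13}$, and gives only $17/4$. Relaxing the constraint to $\operatorname{tr}(X^TEX)\ge0$, which changes nothing when $k=1$, admits $\ell=(\frac23,0,1,\frac13)$ with value $17/3$.

**Example 6.2.** Theorem 3.1 does not extend to bounds on two Ritz values at different levels. Let $E=\operatorname{Diag}(2,0,-2)$ and $k=2$. Minimize $\operatorname{tr}(X^TEX)$ subject to $\theta_1\ge1$ and $\theta_2\ge-1$, where $\theta_1\ge\theta_2$ are the eigenvalues of $X^TEX$. The plane orthogonal to $(\sqrt3,\sqrt2,\sqrt3)^T$ has $(\theta_1,\theta_2)=(1,-1)$, so every minimizer has these eigenvalues. A plane in $\mathbb R^3$ spanned by two vectors with disjoint supports contains a coordinate vector. One of its eigenvalues is then $0$ or $\pm2$, so it is not a minimizer.
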